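# On the information contained in the distances between random vertices of the cube

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Erdős and Rényi [7] asked how many known vertices of the $n$-dimensional cube are needed if an unknown vertex is to be determined by its distances from them. For a vertex chosen at random they found the answer $(2+o(1))n/\log n$. (All logarithms are to the base 2.) Lindström [15] and Cantor and Mills [3] showed that the same number suffices for every vertex.

In this paper both ends of each measured distance are unknown. Let $\Gamma$ be a simple graph with $M$ vertices. At each vertex $a$ place a point $v_a\in\{-1,1\}^n$, independently and uniformly, and let $V$ be the $M\times n$ matrix with rows $v_a$. We are told the Hamming distance between $v_a$ and $v_b$, or equivalently the inner product $\langle v_a,v_b\rangle$, for every edge $ab$. Denote this list by $G_\Gamma$. How much information does it contain, and when does it determine the points?

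A sign matrix giving the same list will be called a *realization*. With $H$ denoting entropy,

$$\Phi(\Gamma)=H(V\mid G_\Gamma)=Mn-H(G_\Gamma)$$

is the mean logarithm of the number of realizations. The $2^nn!$ isometries of the cube always give realizations, and there may be others even when $\Gamma$ is complete. For instance, in zero-one notation, both $1000, 0100, 0010, 0001$ and $0000, 1100, 1010, 0110$ have all distances equal to 2, but only the second quadruple lies in a facet.

Put

$$L=\tfrac12\log n,\qquad d=\lceil n/L\rceil ,\tag{1.1}$$

so that $d$ is the number of Erdős and Rényi. A single distance is binomially distributed and has entropy at most $L+2$. The $e(X)$ distances inside a vertex set $X$ are functions of $n|X|$ bits. Hence

$$H(G_\Gamma)\le n|X|+(L+2)\bigl(e(\Gamma)-e(X)\bigr).\tag{1.2}$$

This suggests the quantity

$$r(\Gamma)=\min_X\bigl(d|X|+e(\Gamma)-e(X)\bigr).\tag{1.3}$$

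By König's theorem, $r(\Gamma)$ is the largest number of edges in a subgraph that can be oriented with all out-degrees at most $d$. Our main result (§ 5, Theorem 2) is that, to first order, (1.2) is the only limitation: **uniformly over all graphs,**

$$H(G_\Gamma)=\bigl(\tfrac12+o(1)\bigr)\,r(\Gamma)\log n\qquad(n\to\infty).\tag{1.4}$$

Thus every $k$-regular graph has $H(G_\Gamma)\sim M\min(n,\frac14k\log n)$, and the complete bipartite graph $K_{a,b}$ has $H(G_\Gamma)\sim\min((a+b)n,\frac12ab\log n)$.

We deduce (1.4) from a sharper estimate (§ 4, Theorem 1). For fixed $0<\varepsilon\le1$, if $\Gamma$ has an orientation with all out-degrees at least $(1+\varepsilon)d$, then

$$\Phi(\Gamma)=O(Mn^{1-\varepsilon/40}).\tag{1.5}$$

In § 6 we pass from entropy to reconstruction. For every graph with such an orientation, disclosing a random fraction $n^{-\varepsilon/400}$ of the points allows almost all the others to be found exactly (Theorem 3). For a random graph no point need be disclosed. If $M/(n\log n)\to\infty$ and $\log M=o(n/\log n)$, the sharp threshold for uniqueness up to isometry is average degree $4n/\log n$ (Theorem 4). This is $2n/\log n$ measurements per point, asymptotically the same as when every measurement is made from a known point. These results concern information only; we give no efficient algorithm.

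The corresponding questions in Euclidean space belong to rigidity theory. The number of independent distances between generic points is given by a counting rule in the plane (Laman [12]), but the analogous rule fails from dimension three on. Random sets of Euclidean distances were studied by Benjamini and Tzalik [2], by Girão, Illingworth, Michel, Powierski and Scott [9], and by Lew, Nevo, Peled and Raz [14]. For uniqueness in the cube when all distances are known, see Deza and Laurent [6]. Kueng and Tropp [11] recover $V$ from the full matrix $VV^T$ under a condition requiring $M>\binom n2$, and Chen, Song, Tao and Zhang [4] treat random sparse rows.

Formula (1.4) cannot be obtained by locating the points one at a time. That method uses at most $d$ edges from each point to its predecessors, so it loses a quarter of the edges of $K_{2d}$. For generic points of $\mathbb R^d$ this quarter really is redundant.

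Instead we delete vertices and coordinates simultaneously. When a vertex is deleted, the leading digits of its distances already account for all its own bits. We show that the remaining digits contain about $L$ bits for each bit of uncertainty in a single column of $V$, taken over a suitable part of the neighbourhood. This gives a differential inequality from which (1.5) follows.

Throughout, $\varepsilon$ and $\gamma$ are fixed and $n$ is large. Implied constants may depend on $\varepsilon$ and $\gamma$, but never on the graph. A set used as a subscript denotes restriction to those entries or rows.

## § 2. Two lemmas on random weighings

The first lemma is the random-coding argument of [7, § 5], with noise added.

**Lemma 1.** *Let $0<\gamma\le1$ and $t\ge t_0(\gamma)$. Let $A\in\{\pm1\}^{k\times t}$ and $x\in\{\pm1\}^t$ be uniform and let $g_1,\dots,g_k$ be standard normal, all independent. Suppose that*

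$$1\le q_b^2\le t^{1-\gamma}\quad(1\le b\le k),\qquad \sum_b\tfrac12\log(t/q_b^2)\ge(1+\gamma)t .$$

*Then the observations $O_b=(Ax)_b+q_bg_b$ satisfy $H(x\mid A,O)\le1$.*

**Proof.** Note that $k\ge2t/\log t$. Let $S_r$ be a sum of $r$ independent signs. By the normal tail bound, a given $x'$ at distance $r$ from $x$ has likelihood at least that of $x$ with probability at most $\prod_b\rho_b$, where $\rho_b=\mathbf E\exp(-S_r^2/2q_b^2)$.

Every value of $S_r$ has probability at most $r^{-1/2}$, and $\mathbf P(S_r^2\ge r/2)\ge1/12$ by the Paley–Zygmund inequality. Hence, for an absolute $c_0>0$,

$$\rho_b\le4q_b/\sqrt r,\qquad \rho_b\le\exp\bigl(-c_0\min(1,rt^{\gamma-1})\bigr).$$

For $r\le t/\log^2t$ there are at most $\min(t^r,2^{o(t/\log t)})$ vectors $x'$. By the second estimate these values of $r$ contribute $o(1/t)$ in all.

For larger $r$ the first estimate gives $\rho_b\le(q_b^2/t)^{1/2-o(1)}$, so their contribution is at most $2^t2^{-(1+\gamma-o(1))t}$. Maximum likelihood therefore finds $x$ with error probability $o(1/t)$, and Fano's inequality completes the proof. ∎

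The second lemma bounds the entropy left after a noisy observation. It rests on the fact that summing $j$ samples from a distribution on the cube multiplies the entropy by at least about $\frac12\log j$. For independent samples and additive energy, this phenomenon appears in [10] and [5]. A related exposure of one coordinate at a time is used by Rao and Yehudayoff [18]. Our samples will be the dependent steps of a Markov chain.

**Lemma 2.** *Let $A$ be a random $k\times t$ sign matrix with first column $c$, and let $Z$ be any discrete random variable. Let $x\in\{\pm1\}^t$ be uniform and independent of $(A,Z)$. Put*

$$Y=Ax,\qquad u=x_1c,\qquad I=I(u;Y\mid Z).$$

*Let $X\subseteq B$ be sets of rows, let $j\ge0$ be an integer, and let $0<\eta\le1$, $q>0$ and $\lambda=\frac12\log(1+j\eta/4)$. If $g$ is an independent standard normal vector, then*

$$H(Y_B\mid Y_X,\,Y_B+qg,\,Z)\ \ge\ \lambda\bigl(H(c_B\mid c_X,Z)-\eta|B|\bigr)-jI-\frac{3j|B|}{q^2}.\tag{2.1}$$

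*In particular, $H(Y_B\mid Y_X,Z)$ satisfies the same bound without the last term.*

**Proof.** We condition on a value of $Z$ and average at the end. Let $\mu$ be the law of $u$.

Define a Markov chain as follows. The state $Y^0$ has the law of $Y$. Given $Y^{l-1}$, draw $u^l$ from the law of $u$ conditioned on $Y=Y^{l-1}$, and put $Y^l=Y^{l-1}-2u^l$. Changing the sign of $x_1$ interchanges $Y$ and $Y-2u$. The chain is therefore stationary and reversible, and every $u^l$ has law $\mu$.

Let $P$ be the law of $(Y^0,u^1,\dots,u^j)$, and let $Q$ be the product of its marginals. The chain rule for relative entropy gives

$$D(P\,\|\,Q)=jI.\tag{2.2}$$

Put $S=u^1+\dots+u^j$, and let $\mathcal F$ consist of $Y^0,u^1_X,\dots,u^j_X$. Replace $Y$ by $Y^j=Y^0-2S$ and condition further on $\mathcal F$. This shows that the left side of (2.1) is at least

$$H(S_B\mid\mathcal F)-I(S_B;\,qg-2S_B\mid\mathcal F).\tag{2.3}$$

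The transition operator is self-adjoint, and $1-y^j\le j(1-y)$ on $[-1,1]$. Consequently, as observed by Ball [1],

$$\mathbf E\|Y^j_B-Y^0_B\|^2\le j\,\mathbf E\|Y^1_B-Y^0_B\|^2=4j|B|.$$

The mutual information in (2.3) is thus at most $\mathbf E\|2S_B\|^2/(2q^2\ln2)\le3j|B|/q^2$.

For the first term of (2.3) we need a simple estimate. Consider independent signs that are positive with probabilities $p_1,\dots,p_j$, and put $\sigma^2=\sum p_l(1-p_l)$. By Fourier inversion, each value of their sum has probability at most

$$\int_0^1e^{-2\sigma^2y^2}dy\le\int_0^1(1+\sigma^2y^2)^{-3/2}dy=(1+\sigma^2)^{-1/2}.$$

Let $\bar h\in[0,1]$ be the average of their entropies. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$, so $\sigma^2\ge j\bar h^2/4$. It follows that

$$\tfrac12\log(1+\sigma^2)\ge\lambda(\bar h-\eta).\tag{2.4}$$

Indeed, this is trivial for $\bar h\le\eta$, and otherwise it follows from $\log(1+\bar hy)\ge\bar h\log(1+y)$.

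Now order the elements of $B\setminus X$. For such an element $b$, let $\mathcal F_b$ consist of $\mathcal F$ and all entries of $u^1,\dots,u^j$ in the preceding positions. Given $\mathcal F_b$, the signs $u^1_b,\dots,u^j_b$ are independent under $Q$. Let $\bar h_b$ be their average entropy under this conditional law. Let $\kappa_b$ be the $P$-mean of the relative entropy between their conditional laws under $P$ and $Q$. Passing to the sum does not increase relative entropy, so (2.4) gives

$$H_P(S_b\mid\mathcal F_b)\ge\mathbf E_P\bigl[-\log Q(S_b\mid\mathcal F_b)\bigr]-\kappa_b\ge\lambda(\mathbf E_P\bar h_b-\eta)-\kappa_b .$$

By (2.2), $\sum_b\kappa_b\le jI$. Since each $u^l$ has law $\mu$ under $P$,

$$\sum_b\mathbf E_P\bar h_b=H(u_B\mid u_X)\ge H(u_B\mid u_X,x_1)=H(c_B\mid c_X).$$

Finally, $H(S_B\mid\mathcal F)\ge\sum_bH(S_b\mid\mathcal F_b)$. This proves (2.1), and the last assertion follows on letting $q\to\infty$. ∎

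## § 3. The effect of deleting a vertex

We now allow the points to have $t\le n$ coordinates, while $L$ and $d$ keep the values (1.1). Write $\Phi(\Gamma,t)$ for the conditional entropy of $V$. Let $c$ be the first column of $V$, and put $h(\Gamma,t)=H(c\mid G_\Gamma)$. Once $c$ is known, its contribution to $G_\Gamma$ can be subtracted. Thus

$$\Phi(\Gamma,t)-\Phi(\Gamma,t-1)=h(\Gamma,t)\in[0,M].\tag{3.1}$$

We distribute $h(\Gamma,t)$ over the vertices as evenly as possible, using Fujishige's lexicographically optimal base [8]. The function $\phi(B)=H(c_B\mid G_\Gamma)$ is monotone and submodular. Write $\beta(B)=\sum_{b\in B}\beta_b$, and consider the vectors $\beta$ such that $\beta(B)\le\phi(B)$ for all $B$, with equality for the whole vertex set. The chain rule provides one such vector, and all of them have $0\le\beta_b\le1$. Choose the one minimizing $\sum\beta_b^2$.

Call $B$ *tight* if $\beta(B)=\phi(B)$. By submodularity, tight sets are closed under union and intersection. If $\beta_b<\beta_{b'}$, some tight set contains $b$ but not $b'$, since otherwise a little weight could be moved from $b'$ to $b$. Hence every set $T$ of the form $\{b:\beta_b<\tau\}$ or $\{b:\beta_b\le\tau\}$ is tight. For such a $T$ and any vertex set $N$,

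$$\phi(N)-\phi(N\cap T)\ge\phi(N\cup T)-\phi(T)\ge\beta(N\setminus T).\tag{3.2}$$

**Lemma 3.** *Let $0<\gamma\le1/40$ and $n^{1-\gamma}\le t\le n$, with $n\ge n_0(\gamma)$. Let $a$ be a vertex of degree $k$, and let $J$ be a set of its neighbours such that $t\le(1-8\gamma)L(k-|J|)$. Then*

$$\Phi(\Gamma-a,t)-\Phi(\Gamma,t)\ge(1-5\gamma)L\,\beta(J)-2n^{1-3\gamma}I_a-3n^{-\gamma}Lk,\tag{3.3}$$

*where $I_a=1+h(\Gamma-a,t)-h(\Gamma,t)\ge0$.*

**Proof.** Let $N$ be the neighbourhood of $a$. In the notation of Lemma 2 take $A=V_N$, $x=v_a$ and $Z=G_{\Gamma-a}$. Then $G_\Gamma=(Z,Y)$, and the left side of (3.3) equals $H(Y\mid Z)-t$. Since $u$ is a function of the whole column $c$,

$$I(u;Y\mid Z)\le I(c;Y\mid Z)=I_a .$$

Also $H(c_B\mid c_X,Z)\ge\phi(B)-\phi(X)$ whenever $X\subseteq B\subseteq N$.

Put $k_0=k-|J|$ and $\nu=(1-5\gamma)k_0$. Let $\tau$ be the $\lceil\nu\rceil$-th smallest of the numbers $\beta_b$ with $b\in N$, and set

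$$X=\{b\in N:\beta_b<\tau\},\qquad R=\{b\in N:\beta_b\le\tau\},\qquad m=|R\setminus X|.$$

Then $|X|+\alpha m=\nu$ for some $0<\alpha\le1$. Put $q^2=n^{(1-\alpha)(1-2\gamma)}$ and $O=(Y_X,Y_R+qg)$. We estimate the three terms of

$$H(Y\mid Z)=I(Y_R;O\mid Z)+H(Y_R\mid O,Z)+H(Y_N\mid Y_R,Z).\tag{3.4}$$

For the first, apply Lemma 1 to the rows in $R$, with $q_b=1$ on $X$ and $q_b=q$ elsewhere. Observing $Y_X$ exactly can only help. We have $q^2\le t^{1-\gamma}$ and

$$\sum_{b\in R}\tfrac12\log(t/q_b^2)\ge(1-2\gamma)L(|X|+\alpha m)\ge(1-7\gamma)Lk_0\ge(1+\gamma)t.$$

Therefore

$$I(Y_R;O\mid Z)=I(A,x;O\mid Z)\ge I(x;O\mid A,Z)\ge t-1 .$$

For the other two terms use Lemma 2 with $\eta=n^{-\gamma}$, taking $j=\lfloor\eta q^2\rfloor$ and $j=\lfloor n^{1-3\gamma}\rfloor$ respectively. The corresponding values of $\lambda$ satisfy

$$0\le\lambda_1\le\lambda_2\le L,\qquad\lambda_1\ge(1-\alpha-5\gamma)L,\qquad\lambda_2\ge(1-5\gamma)L.$$

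The errors in the three estimates total at most

$$1+2\eta Lk+3\eta k+2n^{1-3\gamma}I_a\le3\eta Lk+2n^{1-3\gamma}I_a.$$

By (3.2), the main terms other than $t$ give

$$\begin{aligned}\lambda_1\bigl(\phi(R)-\phi(X)\bigr)+\lambda_2\bigl(\phi(N)-\phi(R)\bigr)
&=\lambda_1\bigl(\phi(N)-\phi(X)\bigr)+(\lambda_2-\lambda_1)\bigl(\phi(N)-\phi(R)\bigr)\\
&\ge\lambda_1\tau m+\lambda_2\,\beta(N\setminus R).\end{aligned}$$

Now $(1-\alpha-5\gamma)m=|R|-\nu-5\gamma m\ge(1-5\gamma)(|R|-k_0)$. The last expression is therefore at least $(1-5\gamma)L$ times

$$\tau(|R|-k_0)+\beta(N\setminus R)=\tau|J|+\sum_{b\in N}(\beta_b-\tau)_+\ \ge\ \beta(J).$$

This proves (3.3). ∎

## § 4. An upper estimate for $\Phi(\Gamma)$

Let $0<\varepsilon\le1$, and suppose that $\Gamma$ is oriented with all out-degrees at least $(1+\varepsilon)d$. Deleting edges can only increase $\Phi$, so we may assume that every out-degree equals $K=\lceil(1+\varepsilon)d\rceil$. Put

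$$\gamma=\varepsilon/40,\qquad s=(1+\varepsilon/2)n,\qquad j=2n^{1-3\gamma}.$$

Then $s\le(1-9\gamma)KL$ and $KL=O(n)$.

Let $\Gamma_p$ be the induced subgraph obtained by keeping each vertex independently with probability $p$, and put

$$F(p,t)=\mathbf E\,\Phi(\Gamma_p,t),\qquad f(p,t)=\mathbf E\,h(\Gamma_p,t)=F(p,t)-F(p,t-1).$$

These are polynomials in $p$. Differentiation gives

$$-p\,\frac{\partial F}{\partial p}=\mathbf E\sum_{a\in\Gamma_p}\bigl(\Phi(\Gamma_p-a,t)-\Phi(\Gamma_p,t)\bigr),\qquad \mathbf E\sum_{a\in\Gamma_p}I_a=pM-p\,\frac{\partial f}{\partial p},\tag{4.1}$$

where $I_a$, and $\beta$ below, refer to $\Gamma_p$.

Suppose that

$$\varepsilon/3\le p\le1,\qquad n^{1-\gamma}\le t\le\min(n,sp).\tag{4.2}$$

Call a kept vertex *bad* if fewer than $(1-\gamma)pK$ of its out-neighbours are kept. By Chernoff's inequality, each vertex is bad with probability at most $n^{-2}$.

If a kept vertex $a$ is not bad, Lemma 3 applies with $J$ equal to the set $J_a$ of its kept in-neighbours. If $a$ is bad, the left side of (3.3) is still at least $-n$, so (3.3) holds after subtracting $n+L\deg_\Gamma a$ from its right side. The degrees sum to $2KM$, so these corrections have expected total $O(M)$. Moreover,

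$$\sum_a\beta(J_a)=\sum_b\beta_b\,\mathrm{outdeg}_{\Gamma_p}(b)\ge(1-\gamma)pK\bigl(h(\Gamma_p,t)-\#\{\text{bad vertices}\}\bigr).$$

Sum (3.3) over $a$, use (4.1), and divide by $p$. With $\tilde F=F+jf$ we obtain

$$\frac{\partial\tilde F}{\partial p}(p,t)\le-s\,f(p,t)+O(Mn^{1-\gamma})\tag{4.3}$$

throughout the range (4.2).

Since $f$ is the increment of $F$ in $t$, inequality (4.3) says roughly that $F$ cannot increase along lines of slope $s$. To make this precise, put $w=\lceil n^{1-\gamma}\rceil$ and $T=T(p)=n-s(1-p)$. Define $p_0$ by $T(p_0)=2w$, and let

$$\Psi(p)=\int_{T-w}^{T}\tilde F(p,\lceil y\rceil)\,dy\qquad(p_0\le p\le1).$$

We have $p_0\ge\varepsilon/3$ and $T=sp-\varepsilon n/2$, so all the arguments satisfy (4.2). The function $\Psi$ is continuous and piecewise smooth, with

$$\Psi'(p)=s\bigl(\tilde F(p,\lceil T\rceil)-\tilde F(p,\lceil T\rceil-w)\bigr)+\int_{T-w}^T\frac{\partial\tilde F}{\partial p}(p,\lceil y\rceil)\,dy .$$

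As $0\le f\le M$, the difference in parentheses is at most $\int_{T-w}^Tf(p,\lceil y\rceil)\,dy+(j+1)M$. Hence (4.3) gives

$$\Psi'(p)\le s(j+1)M+O(wMn^{1-\gamma})=O(wMn^{1-\gamma}).$$

By (3.1), $\Psi(p_0)\le w(2w+j)M$ and $\Psi(1)\ge w(\Phi(\Gamma,n)-wM)$. Integrating from $p_0$ to $1$, we arrive at the following result.

**Theorem 1.** *Let $0<\varepsilon\le1$. If a graph $\Gamma$ with $M$ vertices has an orientation with all out-degrees at least $(1+\varepsilon)d$, then*

$$\Phi(\Gamma)\le C(\varepsilon)\,Mn^{1-\varepsilon/40}.$$

## § 5. The entropy for an arbitrary graph

**Theorem 2.** *For every $\delta>0$ there is an $n_0(\delta)$ such that, for $n\ge n_0(\delta)$ and every finite simple graph $\Gamma$,*

$$(1-\delta)\,r(\Gamma)\frac{\log n}2\ \le\ H(G_\Gamma)\ \le\ (1+\delta)\,r(\Gamma)\frac{\log n}2 .$$

**Proof.** The upper bound follows from (1.2). For the lower bound, fix $0<\varepsilon\le1$ and let $K=\lceil(1+\varepsilon)d\rceil$. We first show that every oriented graph satisfies

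$$\Phi(\Gamma)\le(L+2)\sum_a\bigl(K-\mathrm{outdeg}(a)\bigr)_++O(Mn^{1-\varepsilon/40}).\tag{5.1}$$

Take $2K+1$ disjoint copies of $\Gamma$ in cyclic order. Direct a new edge from each copy of $a$ to each of the next $(K-\mathrm{outdeg}(a))_+$ copies of $a$. The resulting graph is simple, and Theorem 1 applies to it. Removing a new edge increases $\Phi$ by at most $L+2$, and $\Phi$ is additive over components. Dividing by $2K+1$ gives (5.1).

Next, let $A$ be a uniform $K\times n$ sign matrix and $x$ an independent uniform sign vector. Lemma 1 gives $H(Ax\mid A)\ge n-1$. The rows are exchangeable, so their successive conditional entropies decrease. Hence for every set $B$ of $k\le K$ rows,

$$H(A_Bx\mid A_B)\ge\frac kK(n-1)\ge(1-\varepsilon-o(1))\,kL.\tag{5.2}$$

Now pass to a subgraph of $\Gamma$ with $r(\Gamma)$ edges, oriented with out-degrees at most $d$. Delete vertices of degree at most $d$ one after another for as long as possible. By (5.2), deleting a vertex of degree $k$ lowers the entropy of the distances by at least $(1-\varepsilon-o(1))kL$.

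What remains is a graph $\Gamma_0$, possibly empty, with $M_0$ vertices and $e_0\ge dM_0/2$ edges. Thus $M_0n\le2e_0L$, and by (5.1)

$$H(G_{\Gamma_0})\ge M_0n-(L+2)(KM_0-e_0)-o(M_0n)\ge(1-2\varepsilon-o(1))\,e_0L .$$

Altogether $H(G_\Gamma)\ge(1-2\varepsilon-o(1))\,r(\Gamma)L$, uniformly in $\Gamma$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## § 6. Two forms of the reconstruction problem

No condition on out-degrees alone can force uniqueness up to isometry, since the graph may be disconnected. We shall therefore either disclose a few points, which we call *landmarks*, or take the graph at random.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $n\ge n_0(\varepsilon)$, and let $\Gamma$ be any graph with $M$ vertices.*

*(a) Suppose that $\Gamma$ has an orientation with all out-degrees at least $(1+\varepsilon)d$. Let each vertex be a landmark independently with probability $n^{-\varepsilon/400}$. Then there is a rule, using $G_\Gamma$ and the landmarks, for which the expected number of points not found exactly is at most $Mn^{-\varepsilon/400}$.*

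*(b) Suppose that $r(\Gamma)\le(1-\varepsilon)dM$. Then, for any rule and any choice of landmarks independent of $V$, the expected numbers of landmarks and of wrongly placed points have sum at least $\varepsilon M/2$.*

**Theorem 4.** *Let $0<\varepsilon\le1$ be fixed, and let $n\to\infty$ with $M/(n\log n)\to\infty$ and $\log M=o(n/\log n)$. Let each pair of vertices be an edge of $\Gamma$ with probability $p$, independently of the other pairs and of $V$. Then the following hold with probability tending to 1.*

*(a) If $pM\ge(2+\varepsilon)d$, every realization is an image of $V$ under an isometry of the cube.*

*(b) If $pM\le(2-\varepsilon)d$, there are at least $2^{\varepsilon Mn/8}$ realizations, and hence some that are not such images.*

**Proof of Theorem 3.** By Fano's inequality, $Mn$ is at most $H(G_\Gamma)+M$ plus $n$ times the sum in (b). Thus (b) follows from Theorem 2.

For (a) put $\gamma=\varepsilon/80$ and $p=n^{-\gamma/4}$. As $2p\le n^{-\varepsilon/400}$, it is enough to use landmarks $U_1\cup U_2$, where the two sets are independent and each contains every vertex independently with probability $p$. Let $\Gamma'=\Gamma-U_2$. A given vertex retains fewer than $(1+\varepsilon/2)d$ out-neighbours with probability at most $n^{-2}$. So (5.1), with $\varepsilon/2$ in place of $\varepsilon$, gives $\mathbf E\,\Phi(\Gamma')=O(Mn^{1-\gamma})$.

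We use the familiar device of revealing variables in random order (compare [16]). Give the vertices of $\Gamma'$ independent uniform times in $[0,1]$, and expand $\Phi(\Gamma')$ by the chain rule in this order. The expected term of a vertex decreases with its time. Keeping only the times below $p$, we get

$$p\sum_{a\in\Gamma'}\mathbf E_{U_1}H(v_a\mid G_{\Gamma'},V_{U_1\setminus U_2})\le\Phi(\Gamma').$$

For each $a\in\Gamma'$, list the points whose conditional probability of being $v_a$, given these data, is at least $2^{-\ell}$, where $\ell=n^{1-\gamma}/p^2$. Each list has at most $2^\ell$ members. By Markov's inequality, the expected number of lists missing the true point is $O(pM)$.

Except with probability $n^{-2}$, the vertex $a$ has at least $pd/2\ge2\ell$ neighbours in $U_2$. Their points are independent of $v_a$ and of its list. Each of their distances to $v_a$ rules out a given wrong candidate with probability at least $1/2$, independently. So all wrong candidates are ruled out except with probability $2^{-\ell}$. The expected number of errors is therefore $O(pM)$, which proves (a). ∎

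**Proof of Theorem 4.** We begin with (b). With probability $1-o(1)$ the graph has $m\le(1-\varepsilon/3)dM$ edges, and the absolute values of the observed inner products sum to at most $m\sqrt n\log n$. There are at most $2^{(1+o(1))mL}\le2^{(1-\varepsilon/4)Mn}$ such lists. Those with fewer than $2^{\varepsilon Mn/8}$ realizations therefore account for a fraction $o(1)$ of all matrices $V$.

For (a) we may assume that $pM=(2+\varepsilon)d$. The proof has four steps. All the events asserted in the first three have probability $1-o(1)$.

*Step 1: most distances are determined.* The graph $\Gamma$ contains the union of independent random graphs $\Gamma_1$ and $\Gamma_2$ with edge probabilities $(2+\varepsilon/2)d/M$ and $\varepsilon d/(2M)$. As $\log M=o(d)$, all degrees of $\Gamma_1$ are $(2+\varepsilon/2+o(1))d$. Orient $\Gamma_1$ so that the in-degree and out-degree of each vertex differ by at most one. Theorem 1 then applies with $\varepsilon/5$. By Markov's inequality, $G_{\Gamma_1}$ has at most $2^{Mn^{1-\varepsilon/400}}$ realizations.

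Call a pair $ab$ *wrong* for a matrix $W$ with rows $w_a$ if $\langle w_a,w_b\rangle\ne\langle v_a,v_b\rangle$. If $W$ has more than $M^2/\log n$ wrong pairs, then $\Gamma_2$ avoids all of them with probability at most $\exp(-\varepsilon dM/(2\log n))$. By the union bound, every realization of $G_\Gamma$ has at most $M^2/\log n$ wrong pairs.

*Step 2: most points are determined.* Call an $M\times n$ sign matrix $U$ *typical* if, for all unit vectors $y$ and all nonempty sets $S$ of rows,

$$\bigl|\,\|Uy\|-\sqrt M\,\bigr|\le C\sqrt{n\log n},\qquad\|U_Sy\|^2\le C\Bigl(n\log n+|S|\log\frac{eM}{|S|}\Bigr).\tag{6.1}$$

By [19, Theorem 5.39], a uniform $k\times n$ sign matrix $A$ satisfies $\bigl|\,\|Ay\|-\sqrt k\,\bigr|\le C_1\sqrt n+z$ for all unit $y$, except with probability $2e^{-c_1z^2}$, where $C_1,c_1>0$ are absolute. Take a union bound over $S$. For a suitable absolute $C$, at most a fraction $n^{-2n}$ of all sign matrices are then not typical.

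In particular $V$ is typical. Furthermore, with $v$ a uniform sign vector,

$$\|Vy\|_1/M\le\mathbf E|\langle v,y\rangle|+o(1)\quad\text{for all unit }y.\tag{6.2}$$

Indeed, symmetrization and the contraction principle [13] bound the expected supremum of the difference by $O(\sqrt{n/M})$.

Let $W$ be a typical realization. Let $T$ be the set of vertices lying in at most $M/\sqrt{\log n}$ wrong pairs. Then $|T|=M-o(M)$, and by (6.1) all singular values of $V_T$ and $W_T$ are $(1+o(1))\sqrt M$. Let $\Pi$ be the projection onto the orthogonal complement of the column space of $V_T$.

We need a stable form, for tall matrices, of Odlyzko's theorem [17] that the span of random sign vectors contains no new sign vectors. Fix $0<\delta<1/100$ so small that (6.1) gives $\|V_S\|^2\le M/5$ whenever $|S|\le\delta M$. Call $z\in\{\pm1\}^T$ *near* if it differs in at most $\delta M$ places from some $z'$ which is a column of $V_T$ or the negative of one. In that case the projection of $z-z'$ onto the column space has norm at most $\frac12\|z-z'\|$. Therefore

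$$\|\Pi z\|\ge\tfrac12\|z-z'\|\qquad\text{if $z$ is near.}\tag{6.3}$$

We claim that, for a sufficiently small constant $0<\theta<1$,

$$\|\Pi z\|\ge\theta\sqrt M\qquad\text{if $z$ is not near.}\tag{6.4}$$

Suppose that $\|\Pi z\|<\theta\sqrt M$. Then $\|z-V_Ty\|=O(\theta)\sqrt M$ for some unit vector $y$. By (6.2), the variable $\xi=\langle v,y\rangle$ has $\mathbf E|\xi|\ge1-O(\theta)$. The sixth moment of $\xi$ is bounded, so the Cauchy–Schwarz inequality gives

$$2\Bigl(1-\sum y_i^4\Bigr)=\mathbf E(\xi^2-1)^2=O\Bigl(\sqrt{\mathbf E(|\xi|-1)^2}\Bigr)=O(\sqrt\theta).$$

Hence $y$ is within $O(\theta^{1/4})$ of a coordinate vector or its negative. For small $\theta$ this makes $z$ near, which proves (6.4).

By the bound on its singular values, no two columns of $W_T$ are near the same column of $V_T$, even up to sign. Apply an isometry to $W$ so that each near column is matched with its $z'$, and put $\Delta=W_T-V_T$. Every column of $\Delta$ has norm at most $2\sqrt M$. So (6.3) and (6.4) give $\|\Pi\Delta\|_F\ge\frac\theta2\|\Delta\|_F$ in the Frobenius norm. Consider

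$$E=W_TW_T^T-V_TV_T^T=\Delta W_T^T+V_T\Delta^T .$$

On the one hand,

$$\|E\|_F\ge\|\Pi\Delta W_T^T\|_F\ge(\theta/2-o(1))\sqrt M\,\|\Delta\|_F .$$

On the other hand, $E$ is symmetric and its row $a$ is supported on a set $S_a$ of size $o(M)$. By (6.1),

$$\|E\|_F\le\Bigl(\sum_a\|W_{S_a}\Delta_a\|^2\Bigr)^{1/2}+\Bigl(\sum_a\|V_{S_a}\Delta_a\|^2\Bigr)^{1/2}=o(\sqrt M)\,\|\Delta\|_F .$$

Thus $\Delta=0$, and the set $X=\{a:w_a\ne v_a\}$ has size $o(M)$.

*Step 3: all points are determined.* All degrees of $\Gamma$ lie between $2d$ and $4d$. Every set of $x$ vertices with $1\le x\le M/25$ spans fewer than $dx/3$ edges, since the probability of an exception is at most $\sum_{x\ge1}(M2^{-d/3})^x=o(1)$.

If $X$ is nonempty, it therefore contains a vertex $a$ with at least two thirds of its $k$ neighbours outside $X$. The nonzero vector $w_a-v_a$ is orthogonal to the points at all these neighbours. For a fixed $a$, the probability that any vertex of the cube could serve as such a $w_a$ is at most

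$$\sum_{i=1}^n\binom ni\,\mathbf P\bigl(\mathrm{Bin}(k,\rho_i)\ge2k/3\bigr),\qquad\rho_i=\min(\tfrac12,i^{-1/2}).$$

The terms with $i\le n/\log^2n$ total at most $2^{o(d)}e^{-k/18}$. The others total at most $2^{n+k}(\log n/\sqrt n)^{2k/3}\le2^{-(1/3-o(1))n}$. Since $M=2^{o(d)}$, no vertex $a$ has this property. Hence $X$ is empty, and every typical realization is an isometric image of $V$.

*Step 4: there are no other realizations.* Fix $\Gamma$, and divide the sign matrices into classes according to their lists of distances. Consider the typical matrices $V$ for which the conclusion of Step 3 holds. Each class contains at most $2^nn!$ of them. At most $n^{-2n}2^{Mn}$ classes contain a matrix that is not typical. So the probability that $V$ is one of these matrices and has a non-typical realization is at most $2^nn!\,n^{-2n}=o(1)$. ∎

We have not decided whether the random graph in Theorem 4(a) can be replaced by every sufficiently good expander of the same degree.

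## References

[1] K. Ball, Markov chains, Riesz transforms and Lipschitz maps, *Geom. Funct. Anal.* 2 (1992).

[2] I. Benjamini and E. Tzalik, Determining a points configuration from a subset of the pairwise distances, arXiv:2208.13855.

[3] D. G. Cantor and W. H. Mills, Determination of a subset from certain combinatorial properties, *Canad. J. Math.* 18 (1966).

[4] S. Chen, Z. Song, R. Tao and R. Zhang, Symmetric sparse Boolean matrix factorization and applications, arXiv:2102.01570.

[5] J. de Dios Pont, R. Greenfeld, P. Ivanisvili and J. Madrid, Additive energies on discrete cubes, *Discrete Analysis* (2023).

[6] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[7] P. Erdős and A. Rényi, On two problems of information theory, *Publ. Math. Inst. Hungar. Acad. Sci.* 8 (1963).

[8] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.* 5 (1980).

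[9] A. Girão, F. Illingworth, L. Michel, E. Powierski and A. Scott, Reconstructing a point set from a random subset of its pairwise distances, *SIAM J. Discrete Math.* 38 (2024).

[10] D. Kane and T. Tao, A bound on partitioning clusters, *Electron. J. Combin.* 24 (2017).

[11] R. Kueng and J. A. Tropp, Binary component decomposition, Part I: The positive-semidefinite case, arXiv:1907.13603.

[12] G. Laman, On graphs and rigidity of plane skeletal structures, *J. Engrg. Math.* 4 (1970).

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] A. Lew, E. Nevo, Y. Peled and O. Raz, Sharp threshold for rigidity of random graphs, *Bull. London Math. Soc.* 55 (2023).

[15] B. Lindström, On a combinatory detection problem I, *Publ. Math. Inst. Hungar. Acad. Sci.* 9 (1964).

[16] A. Montanari, Estimating random variables from random sparse observations, *European Trans. Telecomm.* 19 (2008).

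[17] A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A* 47 (1988).

[18] A. Rao and A. Yehudayoff, Anti-concentration in most directions, arXiv:1811.06510.

[19] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.

## Summary

Independent uniform vertices of the $n$-cube are placed at the $M$ vertices of a simple graph, and their distances are measured along the edges. Uniformly over all graphs, the entropy of these distances is $(\frac12+o(1))\,r\log_2n$. Here $r$ is the largest number of edges that can be oriented with all out-degrees at most $\lceil2n/\log_2n\rceil$.

If the graph has an orientation in which every out-degree exceeds this number by a fixed factor greater than one, then almost all the points can be found exactly from a vanishing fraction of landmarks. For a random graph with $M/(n\log n)\to\infty$ and $\log M=o(n/\log n)$, the sharp threshold for determining all the points up to isometry, without landmarks, is average degree $4n/\log_2n$.
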